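# ON FINITE TERMINATION OF THE PROXIMAL POINT ALGORITHM AND SPARSITY IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $T$ be a maximal monotone operator on a smooth, strictly convex and reflexive Banach space with a Schauder basis. Suppose that, for every right-hand side $v$ and every initial point, one proximal step with a large enough parameter solves $v\in T(u)$ exactly. We prove that $T$ is the subdifferential of a convex function whose sublevel sets are uniformly approximable by sparse vectors in every basis, sparsity being measured by compact families of finite sets. Up to approximation, this is the only obstruction: the bounded Hausdorff graph limits of such operators are exactly the subdifferentials of convex functions for which the bounded parts of sublevel sets have this property. If the space is uniformly convex and uniformly smooth, the same results hold for termination of the proximal point algorithm under summable errors.

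## 1. INTRODUCTION

Let $E$ be a smooth, strictly convex and reflexive real Banach space with duality mapping $J$, and let $T:E\to2^{E^*}$ be maximal monotone. Given $v\in E^*$, we seek $u\in E$ with

$$v\in T(u).\tag{1.1}$$

For $T=\partial f$ this is the minimization of $f-v$. The proximal point algorithm with parameters $r_n>0$ and errors $d_n\in E^*$ is

$$Jx_n+d_n\in Jx_{n+1}+r_n\bigl(T(x_{n+1})-v\bigr)\quad(n=1,2,\dots);\tag{1.2}$$

see [20, 8]. A single exact step from $x$ produces the point

$$J_r^v(x)=\bigl(J+r(T-v)\bigr)^{-1}Jx.\tag{1.3}$$

For solvable linear programs, the exact algorithm with parameters bounded away from zero reaches a solution in finitely many steps, and one step suffices when $r$ is large [5, 20, 15]. Conditions for termination in nonlinear problems were found by Rockafellar [20], Luque [14] and Ferris [9], who used weak sharp minima [6]. Matsushita and Xu [16] extended Ferris' condition to paramonotone operators in Banach spaces and derived both kinds of termination from it. Later work treats manifolds [4] and variational inequalities [1]. Necessary and sufficient conditions are known for exact regularization of a convex program [11] and for some problems on the real line [3].

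These criteria concern one right-hand side at a time. Linear programming over a polytope has a stronger property: termination occurs for every $v$, so nothing has to be verified at the unknown solution. The purpose of this paper is to determine how far this property extends in the setting of [16]. We call $T$ *finitely solvable* if, for all $v\in E^*$ and $x\in E$, the point (1.3) solves (1.1) for some $r>0$. An infinite dimensional example is the normal cone operator of the $\ell^1$ ball in $\ell^2$. The points of this ball can be approximated uniformly by sparse vectors, and we show that such approximability is unavoidable.

Assume that $E$ has a Schauder basis. Theorem 4.1 states that a finitely solvable operator is the subdifferential of a function with *compressible* sublevel sets. This means that each sublevel set is uniformly approximable by vectors whose supports belong to a compact family of finite sets. The property turns out to be independent of the basis. Theorem 4.3 identifies the closure of the class of finitely solvable operators: it consists of the operators $\partial f$ for which the bounded parts of the sublevel sets of $f$ are compressible. The operators satisfying the condition of [16] for every $v$ have the same closure. In uniformly convex and uniformly smooth spaces, so do those for which (1.2) terminates for every $v$ and all summable errors. We do not prove necessity when only the error-free iteration is assumed to terminate.

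The closest earlier results belong to Banach space geometry. Lindenstrauss and Phelps [13] proved that the unit ball of an infinite dimensional reflexive space has uncountably many extreme points. Fonf [10] studied polyhedral spaces through countable boundaries, and polyhedral approximation was developed in [7]. From this work we borrow the use of countable boundaries and their perturbation by a null sequence. Those results concern convex sets with interior points, whereas sublevel sets may have empty interior. Example 5.2 shows that our obstruction need not be detected by applying [13] to any linear image. The main new step is Lemma 3.6, which produces sparse approximations by a degree argument.

## 2. BASIC DEFINITIONS AND PRELIMINARIES

Throughout, $E$ is smooth, strictly convex and reflexive, and has a Schauder basis $\{e_n\}$ with coordinate functionals $\{e_n^*\}$. The basis projections are denoted by $P_n$, and $\kappa=\sup_n\|P_n\|$. By reflexivity, $P_n^*w\to w$ in norm for each $w\in E^*$. We write $B$ for the closed unit ball of the space under discussion, and give products the maximum norm. The normal cone and the support function of a set $S$ are $N_S$ and $\sigma_S$.

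The mapping $J$ is a strictly monotone bijection, and $J^{-1}$ is norm-to-weak continuous. Put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$

If $E$ is uniformly convex and uniformly smooth, then for bounded sequences $\phi(x_n,y_n)\to0$ implies $x_n-y_n\to0$ [12, Proposition 2], and hence $Jx_n-Jy_n\to0$.

We use the following standard facts; see [18].

1. A monotone operator is locally bounded in the interior of its domain.
2. A maximal monotone operator that is cyclically monotone is the subdifferential of a proper, convex and lower semicontinuous function, unique up to a constant.
3. A continuous convex function on a separable Banach space has a point of Gâteaux differentiability.
4. (Brøndsted–Rockafellar) Let $h$ be proper, convex and lower semicontinuous, and let $h(x)+h^*(v)-\langle x,v\rangle\le\gamma$. For each $\lambda>0$ there is a point $(x',v')$ in the graph $G(\partial h)$ with $\|x'-x\|\le\lambda$ and $\|v'-v\|\le\gamma/\lambda$.

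Let $T$ be maximal monotone and write $S_v=T^{-1}(v)$. Recall that $T$ is *paramonotone* if $x^*\in T(x)$, $y^*\in T(y)$ and $\langle x-y,x^*-y^*\rangle=0$ imply $x^*\in T(y)$ and $y^*\in T(x)$. Subdifferentials are paramonotone [16, Proposition 2.1]. We consider three conditions at $v$, each understood to include $S_v\ne\emptyset$.

**(A)** $T$ is paramonotone and, for some $\alpha>0$,
$$\alpha B\cap\bigcup_{u\in S_v}N_{S_v}(u)\subset\bigcup_{u\in S_v}\bigl(T(u)-v\bigr).$$

**(B)** For some positive sequence $\{r_n\}$, every sequence satisfying (1.2) with $\sum_n\|d_n\|<\infty$ lies in $S_v$ from some index on.

**(C)** For every $x\in E$ there is $r>0$ with $J_r^v(x)\in S_v$.

Condition (A) is the hypothesis of [16] for $T-v$. Finite solvability means that (C) holds at every $v$.

We write $T_k\to T$ if, for all $\rho,\epsilon>0$ and all large $k$,

$$G(T)\cap\rho B\subset G(T_k)+\epsilon B,\qquad G(T_k)\cap\rho B\subset G(T)+\epsilon B.$$

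This is bounded Hausdorff convergence of graphs [2]. In a Hilbert space it is equivalent to uniform convergence of the resolvents on bounded sets.

A nonempty family $\mathcal F$ of finite subsets of $\mathbb N$ will be called a *compact family* if it is closed under taking subsets and no infinite set has all its finite subsets in $\mathcal F$. Examples are $\{A:|A|\le N\}$ and the Schreier family $\{A:|A|\le\min A\}\cup\{\emptyset\}$. Put

$$\Sigma(\mathcal F)=\{x\in E:\{n:\langle x,e_n^*\rangle\ne0\}\in\mathcal F\}.$$

A bounded set $K\subset E$ is *compressible* if for every $\epsilon>0$ there is a compact family $\mathcal F$ with $K\subset\Sigma(\mathcal F)+\epsilon B$.

**Proposition 2.1.** *If $K$ is compressible, then for every $\epsilon>0$ there is a countable weakly compact set $C$ with $K\subset C+\epsilon B$.*

*Proof.* Choose $\mathcal F$ for $\epsilon/2$. If $x\notin\Sigma(\mathcal F)$, some finite subset $A$ of its support is not in $\mathcal F$. The vectors whose supports contain $A$ form a weak neighborhood of $x$ missing $\Sigma(\mathcal F)$. Thus $\Sigma(\mathcal F)$ is weakly closed. Take $\eta_n>0$ with $\sum_n\eta_n\|e_n\|\le\epsilon/2$. The set

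$$\{x\in\Sigma(\mathcal F):\langle x,e_n^*\rangle\in\eta_n\mathbb Z\text{ for all }n\}\tag{2.1}$$

is countable and weakly closed. Its intersection with a sufficiently large ball is the required set. $\square$

## 3. LEMMAS

We first relate the three termination conditions to the following property:

$$\text{if }u\in S_v\text{ and }w\in N_{S_v}(u),\text{ then }v+tw\in T(u)\text{ for some }t>0.\tag{3.1}$$

Since $T(u)$ is convex, the conclusion then holds for all smaller $t>0$. For convex programs, the next lemma is close to the multiplier criterion in [11].

**Lemma 3.1.** *If $S_v\ne\emptyset$, then* (C) *is equivalent to* (3.1).

*Proof.* Let $u,y\in S_v$ and $w\in N_{S_v}(u)$. We claim that

$$Ju+w\in Jy+r(T(y)-v)\quad\Longrightarrow\quad y=u\ \text{ and }\ v+w/r\in T(u).\tag{3.2}$$

Indeed, monotonicity gives $\langle y-u,Jy-Ju\rangle\le\langle y-u,w\rangle\le0$, so $y=u$. Applying (C) to $x=J^{-1}(Ju+w)$ now yields (3.1).

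Conversely, given $x$, let $u$ minimize $\phi(\cdot,x)$ on $S_v$. Then $w=Jx-Ju\in N_{S_v}(u)$. With $t$ as in (3.1), we obtain $J_{1/t}^v(x)=u$. $\square$

**Lemma 3.2.** *Condition* (A) *implies* (C). *If $E$ is uniformly convex and uniformly smooth, then* (A) *implies* (B) *for every $\{r_n\}$ with $\liminf r_n>0$, and* (B) *implies* (C).

*Proof.* The first assertion is [16, Theorem 4.4]. For the second we add errors to the proof of [16, Theorem 4.3]. For $u\in S_v$, monotonicity and (1.2) give

$$\phi(u,x_{n+1})+\phi(x_{n+1},x_n)\le\phi(u,x_n)+2\|d_n\|\,\|x_{n+1}-u\|.$$

Since $\|x-u\|\le\phi(u,x)^{1/2}+2\|u\|$, summation shows first that $\{x_n\}$ is bounded and then that $\phi(x_{n+1},x_n)\to0$. Hence the element $(Jx_n-Jx_{n+1}+d_n)/r_n$ of $T(x_{n+1})-v$ tends to zero. Once its norm is less than $\alpha$, [16, Lemma 3.5] gives $x_{n+1}\in S_v$.

Finally, suppose that $u$ and $w$ violate (3.1), and let $\{r_n\}$ be any positive sequence. Start with $x_1=u$. If $n$ is odd and $x_n=u$, take $d_n=tw$ with $t>0$. By (3.2), $y=x_{n+1}$ is not in $S_v$. Moreover,

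$$\tfrac12\phi(y,u)\le\langle y-u,Jy-Ju\rangle\le t\|w\|\,\|y-u\|,$$

so $Jy\to Ju$ as $t\downarrow0$. Choose $t$ so that $\|d_n\|$ and $\|Ju-Jy\|$ are at most $2^{-n}$. The error $d_{n+1}=Ju-Jy$ then gives $x_{n+2}=u$. The resulting sequence violates (B). $\square$

**Lemma 3.3.** *Let $T$ be finitely solvable and let $v,w\in E^*$. For all sufficiently small $s>0$, every point of $S_{v+sw}$ belongs to $S_v$ and maximizes $w$ on $S_v$.*

*Proof.* Since $T^{-1}$ has domain $E^*$, the closed convex set $S_v$ is bounded and hence weakly compact. Let $u$ maximize $w$ on it, and use (3.1) to find $t>0$ with $v+tw\in T(u)$. If $0<s<t$ and $y\in S_{v+sw}$, monotonicity with respect to $(u,v)$ and $(u,v+tw)$ gives $\langle y-u,w\rangle=0$. Thus $w$ is constant on $S_{v+sw}$, and both $w$ and $-w$ are normal to this set at each of its points.

Fix such a point $y$. The set $\{s'\in(0,t):v+s'w\in T(y)\}$ is nonempty and relatively closed. It is also open, by (3.1) at the right-hand sides $v+s'w$. It therefore equals $(0,t)$, and closedness of $T(y)$ gives $y\in S_v$. $\square$

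We say that a continuous convex function $g:E^*\to\mathbb R$ has a *countable boundary* if some countable set $U\subset E$ meets $\partial g(v)$ for every $v$.

**Lemma 3.4.** *If $T$ is finitely solvable, then $T^{-1}=\partial g$ for a continuous convex function $g$ with a countable boundary and $g(0)=0$.*

*Proof.* Fix $v$ and put $V=\bigcup_{u\in S_v}(T(u)-v)$. This set is star-shaped about $0$. We show that it contains a neighborhood of $0$ in every two dimensional subspace $F\subset E^*$.

Let $w,w'$ be a basis of $F$. By Lemma 3.3 there is $s>0$ such that, for $v'=v+sw$, the set $S_{v'}$ lies in $S_v$ and $w$ is constant on it. Let $p$ and $q$ maximize $w'$ and $-w'$ on $S_{v'}$. By (3.1), for small $t>0$,

$$v'\pm tw,\ v'+tw'\in T(p),\qquad v'\pm tw,\ v'-tw'\in T(q).$$

By convexity, $V$ contains a neighborhood of $sw$ in $F$. Our assertion follows from star-shapedness and compactness of the unit sphere of $F$.

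For $a,b\in E^*$ define

$$I(a,b)=\int_0^1\langle u(s),b-a\rangle\,ds,\qquad u(s)\in S_{a+s(b-a)}.$$

By monotonicity, the integrand is bounded and nondecreasing, and it is independent of the selection outside a countable set. If $u\in S_v\cap S_{v+a}$, monotonicity also shows that $u$ maximizes $a$ on $S_v$, that is, $u\in\partial\sigma_{S_v}(a)$. Such a point $u$ exists for every $a\in V$. Consequently,

$$I(v+a,v+b)=\sigma_{S_v}(b)-\sigma_{S_v}(a)$$

for all $a,b$ near $0$ in $F$. Thus, in each affine plane, the integral around a triangle vanishes locally. By compactness and subdivision it vanishes for every triangle; for degenerate triangles this is immediate.

Put $g(v)=I(0,v)$. For $u\in S_a$ we obtain

$$g(b)-g(a)=I(a,b)\ge\langle u,b-a\rangle.$$

Hence $g$ is finite, convex and lower semicontinuous, and therefore continuous. Also $T^{-1}\subset\partial g$, with equality by maximality.

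Let $U=\{u:\operatorname{int}T(u)\ne\emptyset\}$. Monotonicity implies that these interiors are pairwise disjoint, so $U$ is countable. Given $v$, let $w$ be a point of Gâteaux differentiability of $\sigma_{S_v}$. Then $w$ has a unique maximizer $u$ on $S_v$. Lemma 3.3 gives $S_{v+sw}=\{u\}$ for some $s>0$. By (3.1), the closed convex set $T(u)-(v+sw)$ is absorbing, so it has an interior point by Baire's theorem. Thus $u\in U\cap S_v$. $\square$

The next two lemmas turn a countable boundary into sparsity. The first constructs the compact families, and the second constructs the approximations.

**Lemma 3.5.** *Let $g$ have a countable boundary and $g(0)=0$. There are numbers $0<a_1<a_2<\cdots$ tending to $1$ such that $g<1$ on*

$$W=\{w\in E^*:g(P_n^*w)\le a_n\text{ for all }n\}.$$

*Put $A(w)=\{n:g(P_n^*w)=a_n\}$. For every $R>0$,*

$$\mathcal F_R=\{A:A\subset A(w)\text{ for some }w\in W\cap RB\}$$

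*is a compact family.*

*Proof.* Let $U=\{u_j\}$ be a countable boundary. The numbers

$$\tau_n=\sum_j2^{-j}\frac{\|u_j-P_nu_j\|}{1+\|u_j\|}$$

tend to zero. Choose a strictly decreasing null sequence $\delta_n\in(0,1)$ with $\tau_n/\delta_n\to0$, and put $a_n=1-\delta_n$. Then $\|u-P_nu\|=o(\delta_n)$ for each $u\in U$.

Given $w\in W$, take $u\in U\cap\partial g(w)$. For large $n$,

$$g(w)\le g(P_n^*w)+\langle u,w-P_n^*w\rangle\le1-\delta_n+\|u-P_nu\|\,\|w\|<1.$$

Since $g(P_n^*w)\to g(w)$ and $a_n\to1$, the set $A(w)$ is finite.

Suppose that all finite subsets of $A\subset\mathbb N$ belong to $\mathcal F_R$. Choose $w_k\in W\cap RB$ with $A\cap\{1,\dots,k\}\subset A(w_k)$, and pass to a subsequence converging weakly to $w$. For each $n$ we have $P_n^*w_k\to P_n^*w$ in norm. Hence $w\in W$ and $A\subset A(w)$, so $A$ is finite. $\square$

**Lemma 3.6.** *Let $g$ have a countable boundary and $g(0)=0$. Then $K=\{x:g^*(x)\le c\}$ is compressible for every $c\ge0$.*

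*Proof.* The set $K$ is bounded because $g$ is bounded near $0$. Given $\epsilon>0$, choose $\lambda>0$ with $\kappa\sqrt{\lambda(c+1)}\le\epsilon/2$, and put $R=\sqrt{(c+1)/\lambda}$. In the notation of Lemma 3.5, we prove that $K\subset\Sigma(\mathcal F_R)+\epsilon B$.

For $p\in E^*$ with $g(p)<a_n$ and $\zeta\in\mathbb R$, let

$$\theta_n(p,\zeta)=\max\{\theta\in[0,1]:g(p+\theta\zeta e_n^*)\le a_n\}.$$

This function is upper semicontinuous because $g$ is continuous. It is lower semicontinuous because, by convexity, the defining inequality is strict for $0\le\theta<\theta_n(p,\zeta)$.

Fix $m$ and let $E_m=\operatorname{span}\{e_1,\dots,e_m\}$. For $z=\sum_{n\le m}z_ne_n$, define successively

$$w_n=z_n\,\theta_n\Bigl(\sum_{k<n}w_ke_k^*,\,z_n\Bigr)\quad(n=1,\dots,m).$$

This is legitimate, since $g(\sum_{k<n}w_ke_k^*)\le a_{n-1}<a_n$, with $a_0=0$. Put

$$w=\sum_{n\le m}w_ne_n^*,\qquad\widehat w=\sum_{n\le m}w_ne_n,\qquad s=z-\widehat w.$$

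These vectors depend continuously on $z$. Each $w_n$ lies between $0$ and $z_n$, and $w_n\ne z_n$ only if $g(P_n^*w)=a_n$. Therefore

$$w\in W,\qquad\langle s,w\rangle\ge0,\qquad\operatorname{supp}s\subset A(w).\tag{3.3}$$

For $0\le t\le1$ define $H_t:E_m\to E_m$ by

$$H_t(z)=s+(1-t)\widehat w+t\lambda P_mJ^{-1}w.$$

This is a continuous homotopy, and $H_0$ is the identity. If $H_t(z)=y$, then (3.3) gives

$$\langle y,w\rangle\ge(1-t)\sum_{n\le m}w_n^2+t\lambda\|w\|^2.\tag{3.4}$$

For fixed $y\in E_m$, inequality (3.4) bounds $w$ independently of $t$. The equation $H_t(z)=y$ then bounds $s$, and hence $z$. By homotopy invariance of the Brouwer degree on a large ball, $H_1$ is surjective.

Now let $x\in K$. Choose $m$ with $\|x-P_mx\|\le\epsilon/2$, and solve $H_1(z)=P_mx$. By (3.4) and Fenchel's inequality,

$$\lambda\|w\|^2\le\langle P_mx,w\rangle=\langle x,w\rangle\le g^*(x)+g(w)\le c+1.$$

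Thus $\|w\|\le R$, and $s\in\Sigma(\mathcal F_R)$ by (3.3). Finally,

$$\|P_mx-s\|=\lambda\|P_mJ^{-1}w\|\le\kappa\lambda R\le\epsilon/2.\qquad\square$$

The mapping $H_1$ resembles Robinson's normal map [19]. The metric projection has been replaced by a retraction along successive coordinate directions, and this is what controls the support of $s$.

Our last lemma uses the perturbation device from the theory of polyhedral norms [10, 7]. A convex function is *polyhedral near $v$* if it agrees near $v$ with the maximum of finitely many continuous affine functions. For a nonempty countable weakly compact set $C=\{(x_j,t_j)\}\subset E\times\mathbb R$ and $\epsilon>0$, put

$$g_C(v)=\max_j\{\langle x_j,v\rangle-t_j\},\qquad g_{C,\epsilon}(v)=\sup_j\{\langle x_j,v\rangle-t_j+\epsilon/j\}.$$

Then $g_C\le g_{C,\epsilon}\le g_C+\epsilon$.

**Lemma 3.7.** *Near each point, $g_{C,\epsilon}$ is the maximum of finitely many of its defining affine functions. If a continuous convex function $g$ is polyhedral near $v$, then $\partial g^*$ satisfies* (A) *at $v$, and $g^*-v$ has weak sharp minima.*

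*Proof.* Suppose that $g_C(v)$ is attained at the index $i$. At $v$, the $i$th function defining $g_{C,\epsilon}$ exceeds every function of index $j\ge2i$ by at least $\epsilon/(2i)$. All these functions have a common Lipschitz constant, which proves the first assertion.

For the second, put $S=\partial g(v)$. There is $\alpha>0$ such that

$$g(v+w)=g(v)+\sigma_S(w)\quad(\|w\|\le\alpha).$$

If $u\in S$ and $w\in N_S(u)\cap\alpha B$, the right side equals $\langle u,v+w\rangle-g^*(u)$. Hence $v+w\in\partial g^*(u)$, and (A) holds. Also,

$$g^*(y)-\langle y,v\rangle+g(v)\ge\sup_{\|w\|\le\alpha}\{\langle y,w\rangle-\sigma_S(w)\}=\alpha\,d(y,S)$$

for every $y$, which is weak sharpness. $\square$

## 4. FINITE TERMINATION FOR EVERY RIGHT-HAND SIDE

We can now prove that finite solvability forces sparsity. Neither paramonotonicity nor a potential is assumed, and the parameter needed for termination may depend arbitrarily on $v$ and $x$.

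**Theorem 4.1.** *Let $E$ be a smooth, strictly convex and reflexive Banach space with a Schauder basis, and let $T$ be maximal monotone and finitely solvable. Then $T=\partial f$ for a proper, convex and lower semicontinuous function $f$ whose sublevel sets are compressible with respect to every Schauder basis of $E$.*

*In particular, this conclusion holds if* (A) *holds at every $v\in E^*$, or if $E$ is uniformly convex and uniformly smooth and* (B) *holds at every $v\in E^*$.*

*Proof.* Take $g$ from Lemma 3.4 and put $f=g^*$. Then $T=\partial f$, and Lemma 3.6 applies with any basis. The last assertion follows from Lemma 3.2. $\square$

Lemma 3.6 also gives a description of compressibility without coordinates.

**Proposition 4.2.** *For a nonempty bounded set $K\subset E$, the following are equivalent.*

(a) *$K$ is compressible.*

(b) *For every $\epsilon>0$ there is a countable weakly compact set $C$ with $K\subset C+\epsilon B$.*

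(c) *The closed convex hull $\overline{\operatorname{co}}\,K$ is a Hausdorff limit of bounded closed convex sets with countably many extreme points.*

*Proof.* Proposition 2.1 shows that (a) implies (b). Given $C$ as in (b), replace it by its intersection with the weakly compact set $\overline{\operatorname{co}}\,K+\epsilon B$. Then $\overline{\operatorname{co}}\,C$ is within Hausdorff distance $\epsilon$ of $\overline{\operatorname{co}}\,K$. Its extreme points belong to $C$ by Milman's theorem, so (c) holds.

If a nonempty bounded closed convex set $D$ has countably many extreme points, they form a countable boundary for $\sigma_D$. Thus $D$ is compressible by Lemma 3.6. Compressibility passes to Hausdorff limits and to subsets, so (c) implies (a). $\square$

For a function $f$ write $L_\rho(f)=\{x:\|x\|\le\rho,\ f(x)\le\rho\}$. The second main result shows that Theorem 4.1 contains every restriction that is preserved under approximation.

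**Theorem 4.3.** *Let $E$ be a smooth, strictly convex and reflexive Banach space with a Schauder basis. For a maximal monotone operator $T$, the following are equivalent, limits being taken in the bounded Hausdorff sense.*

(i) *$T$ is a limit of maximal monotone operators satisfying* (A) *at every $v\in E^*$.*

(ii) *$T$ is a limit of finitely solvable maximal monotone operators.*

(iii) *$T=\partial f$, where $f$ is proper, convex and lower semicontinuous and every $L_\rho(f)$ is compressible.*

*If $E$ is uniformly convex and uniformly smooth,* (A) *may be replaced by* (B) *in* (i).

*Proof.* By Lemma 3.2, it suffices to prove that (ii) implies (iii) and that (iii) implies (i).

Assume (ii), with $T_k\to T$. By Theorem 4.1, $T_k=\partial f_k$, where the sublevel sets of $f_k$ are compressible. Each finite subset of $G(T)$ is approximated by points of $G(T_k)$. Hence $T$ is cyclically monotone, and $T=\partial f$.

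Fix $\rho,\epsilon>0$ and $v_0\in\operatorname{dom}f^*$. The quantity $f(x)+f^*(v_0)-\langle x,v_0\rangle$ is bounded on $L_\rho(f)$. By the Brøndsted–Rockafellar theorem, there is a bounded subset of $G(T)$ whose first coordinates approximate $L_\rho(f)$ within $\epsilon$. For large $k$, the first coordinates of a bounded subset of $G(T_k)$ therefore approximate $L_\rho(f)$ within $2\epsilon$. The subgradient inequality shows that $f_k$ is bounded above on these coordinates, so they form a compressible set. Since $\epsilon$ is arbitrary, (iii) follows.

Assume (iii). For large $k$, let $h_k$ equal $f$ on $L_k(f)$ and $+\infty$ elsewhere. The set

$$K_k=\{(x,t):x\in L_k(f),\ f(x)\le t\le k\}$$

is nonempty, convex and weakly compact. Put $\eta=1/k$, and choose a countable weakly compact set $D$ with $L_k(f)\subset D+\eta B$. Then

$$C=(D\times\eta\mathbb Z)\cap(K_k+\eta B)$$

is countable, weakly compact and within Hausdorff distance $\eta$ of $K_k$. Set $g_k=g_{C,\eta}$ and $T_k=\partial g_k^*$. By Lemma 3.7, $T_k$ satisfies (A) everywhere. Moreover,

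$$-\eta(\|v\|+1)\le g_k(v)-h_k^*(v)\le\eta(\|v\|+2).\tag{4.1}$$

It remains to show that $T_k\to T$. Fix $\rho>0$ and $x_0\in\operatorname{dom}f$, and take

$$k>\max\{\rho+1,\ \|x_0\|,\ f(x_0)+(\rho+1)(\rho+1+\|x_0\|)\}.$$

If $(x,v)$ belongs to $G(\partial f)$ or $G(\partial h_k)$ and has norm at most $\rho+1$, then $\|x\|<k$ and, by the subgradient inequality at $x_0$, $f(x)<k$. Every segment from $x$ to a point of $\operatorname{dom}f$ thus begins in $L_k(f)$. By convexity,

$$G(\partial f)\cap(\rho+1)B=G(\partial h_k)\cap(\rho+1)B.\tag{4.2}$$

Put $\gamma=\eta(2\rho+3)$. Let $(x,v)\in G(T)\cap\rho B$, and choose $(x',t')\in C$ within $\eta$ of $(x,f(x))$. Since $g_k^*(x')\le t'$, (4.1) and (4.2) give

$$g_k^*(x')+g_k(v)-\langle x',v\rangle\le\gamma.$$

By the Brøndsted–Rockafellar theorem, $(x,v)$ is within $\eta+\sqrt\gamma$ of $G(T_k)$.

Conversely, let $(x,v)\in G(T_k)\cap\rho B$. By Lemma 3.7, $x$ is a convex combination of the slopes of the affine functions active at $v$. Taking the same combination in $C$ gives a point $(x,t)\in K_k+\eta B$ with $\langle x,v\rangle-t\ge g_k(v)-\eta$. Choose $(x',t')\in K_k$ within $\eta$ of this point. By (4.1),

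$$h_k(x')+h_k^*(v)-\langle x',v\rangle\le\gamma.$$

Hence $(x,v)$ is within $\eta+\sqrt\gamma$ of a point of $G(\partial h_k)$. For large $k$ that point belongs to $G(T)$ by (4.2). Since $\eta+\sqrt\gamma\to0$, we have $T_k\to T$. $\square$

*Remark 4.4.* In Theorem 4.1, compact families cannot be replaced by bounds on the number of nonzero coordinates. In $\ell^2$, take disjoint sets $I_n$ with $|I_n|=n$ and put $D=\{0\}\cup\{n^{-1/2}\mathbf 1_{I_n}:n\in\mathbb N\}$. Lemma 3.7, applied to $D\times\{0\}$, gives a finitely solvable operator $\partial f$ with $f\le0$ on $D$. For fixed $N$, the distance of $n^{-1/2}\mathbf 1_{I_n}$ from the vectors with at most $N$ nonzero coordinates tends to $1$.

## 5. APPLICATIONS IN OPTIMIZATION

In this section $f:E\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous. We begin with problems that cannot even be approximated by finitely solvable ones.

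**Theorem 5.1.** *Suppose that a bounded linear operator $\Lambda$ from $E$ into an infinite dimensional Banach space $Y$ maps $\operatorname{dom}f$ onto a set with nonempty interior. Then $\partial f$ is not a limit of finitely solvable operators.*

*Proof.* The sets $\Lambda(L_k(f))$ are weakly compact. By Baire's theorem one of them contains a ball, so $Y$ is reflexive. If $\partial f$ were such a limit, Theorem 4.3 and Proposition 2.1 would give a countable weakly compact set $C\subset Y$, which we may take symmetric, with $B\subset C+\frac12B$. Comparison of support functions gives $\frac12B\subset\overline{\operatorname{co}}\,C$. Thus $\overline{\operatorname{co}}\,C$ is the unit ball of an equivalent norm. By Milman's theorem it has countably many extreme points, contrary to [13]. $\square$

In infinite dimensions this excludes every function with a point of continuity. It also excludes every $f$ on $L^p(0,1)$, $1<p<\infty$, that is finite on the box $\{|x|\le1\}$. Indeed, by Khintchine's inequalities and duality, the Rademacher coefficient operator maps $L^p$ boundedly into $\ell^2$ and maps this box onto a neighborhood of zero.

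The next example shows that Theorem 4.3 excludes more than Theorem 5.1. It uses a coding idea in the spirit of Maurey and Rosenthal [17].

**Example 5.2.** *There is a bounded closed convex set $K\subset\ell^2$ that is not compressible, although no bounded linear image of $K$ in an infinite dimensional Banach space has an interior point.*

*Proof.* Index the orthonormal basis by the nonempty finite sequences $\tau=(b_1,\dots,b_k)$ of positive rationals with $\sum b_i^2\le1$. Enumerate this tree so that each node follows its initial segments. Put

$$x_\tau=\sum_{i\le k}b_ie_{(b_1,\dots,b_i)},\qquad x_\emptyset=0,\qquad K=\overline{\operatorname{co}}\,\{x_\tau\}.$$

Suppose that $K\subset C+\frac14B$ with $C$ countable and weakly compact, and apply Lemma 3.5 to the Lipschitz function $g=2\sigma_C$. We have $g(x_\tau)\ge2\|x_\tau\|^2-\frac12\|x_\tau\|>1$ whenever $\|x_\tau\|\ge0.9$.

Let $x_\tau\in W$ and put $\gamma=(1+g(x_\tau))/2<1$. Choose $n$ with $a_n>(1+\gamma)/2$. Choose $0<\eta\le0.1$ so that a step of length at most $\eta$ changes $g$ by less than $(1-\gamma)/2$. Extend $\tau$ repeatedly by rationals in $[\eta/2,\eta]$, always choosing nodes of index greater than $n$, and stop when $g$ first reaches or exceeds $\gamma$. This happens before the norm reaches $0.9$, and it gives an extension $\tau'$ with $x_{\tau'}\in W$ and $g(x_{\tau'})\ge\gamma$. Starting from $0$ and repeating, we obtain a norm convergent sequence whose limit $w$ lies in $W$ and satisfies $g(w)=1$. This contradicts Lemma 3.5, so $K$ is not compressible.

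Now suppose that a linear image as in the statement has an interior point. Taking adjoints, we see that $\nu(w)=\sup_\tau|\langle x_\tau,w\rangle|$ is equivalent to $\|w\|$ on an infinite dimensional subspace. A standard perturbation gives unit vectors $w_i$, supported on successive intervals $I_i$, and $c>0$ such that $\nu\ge c\|\cdot\|$ on their span.

Fix $N$ and $0<\epsilon<c$. Call a node that is minimal in $I_i$ for the tree order *heavy* if the restriction of $w_i$ to this node and its descendants has norm at least $\epsilon$. There are at most $N/\epsilon^2$ heavy nodes with $i\le N$. Since $\sum_j\langle x_\sigma,w_j\rangle^2\le1$, a random choice gives signs $\theta_j$ such that

$$\Bigl|\sum_{j<i}\theta_j\langle x_\sigma,w_j\rangle\Bigr|\le\sqrt{2\log(2N/\epsilon^2)}$$

for all heavy $\sigma\in I_i$, $i\le N$. Given $\tau$, consider the last such heavy node $\sigma\in I_i$ on its branch, if there is one. The display controls the terms of $\sum_{j\le N}\theta_j\langle x_\tau,w_j\rangle$ with $j<i$. The $i$th term has modulus at most $1$. The remaining terms contribute at most $\epsilon\sqrt N$ by the Cauchy–Schwarz inequality. Hence

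$$c\sqrt N\le\sqrt{2\log(2N/\epsilon^2)}+1+\epsilon\sqrt N,$$

which fails for large $N$. $\square$

For two common classes of objectives, the approximation in Theorem 4.3 can be made uniform on the whole space, without changing the effective domain.

**Theorem 5.3.** *Let $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and let $\epsilon>0$. Assume one of the following.*

(a) *The sublevel sets of $f$ are compact.*

(b) *The sublevel sets are compressible, the basis is unconditional, and $f(x)\le f(y)$ whenever $|\langle x,e_n^*\rangle|\le|\langle y,e_n^*\rangle|$ for all $n$.*

*Then there is a convex lower semicontinuous function $\tilde f$ with $f-\epsilon\le\tilde f\le f$ such that, for every $v\in E^*$, the function $\tilde f-v$ has weak sharp minima and $\partial\tilde f$ satisfies* (A).

*Without* (a) *or* (b), *given a Borel probability measure $\mu$ on $E^*$, one can obtain the same conclusion for all $v$ in a dense open set of $\mu$-measure one.*

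*Proof.* The function $g=f^*$ is finite and continuous. Put $\epsilon_k=2^{-k}\epsilon$. In cases (a) and (b), let $Q_k=kB\subset E^*$. For the last assertion, let the $Q_k$ be compact sets whose union is dense and has $\mu$-measure one. We claim that there are countable weakly compact sets $C_k\subset\operatorname{epi}f$ with

$$g_{C_k}\ge g-\epsilon_k/2\quad\text{on }Q_k.\tag{5.1}$$

If $Q_k$ is compact, a finite set suffices. If $Q_k=kB$, the points $(x,f(x))$ with $x\in\partial g(Q_k)$ form a bounded set, and it is enough to approximate them uniformly by a countable weakly compact subset of $\operatorname{epi}f$. In case (a) a finite set again suffices.

In case (b), approximate $x$ by $s\in\Sigma(\mathcal F)$. By unconditionality, the restriction of $x$ to $\operatorname{supp}s$ approximates $x$ with at most a constant multiple of the same error. Round its coordinates toward zero to obtain a point of the grid (2.1), and round $f(x)$ upward to a fine grid in $\mathbb R$. The resulting pairs lie in a bounded part of the intersection of $\operatorname{epi}f$ with a countable weakly closed set. This proves (5.1).

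Define

$$\tilde g=\sup_{k\ge1}\bigl(g_{C_k,\epsilon_k}+\epsilon_k\bigr).$$

The $k$th term is at most $g+2\epsilon_k$ everywhere and at least $g+\epsilon_k/2$ on $Q_k$. Thus $\tilde g$ is continuous and convex, and $g\le\tilde g\le g+\epsilon$. The terms of index at least $k+3$ do not exceed $g+\epsilon_k/4$, so they can be omitted near each point of $Q_k$. Consequently $\tilde g$ is polyhedral near every point of an open set containing $\bigcup_kQ_k$. Put $\tilde f=\tilde g^*$ and apply Lemma 3.7. $\square$

*Remark 5.4.* Case (a) includes the Dirichlet integral on $L^2(\Omega)$, with domain $H_0^1(\Omega)$, for a bounded open set $\Omega\subset\mathbb R^d$. For $f(x)=\sum_n|x_n|^q$ on $\ell^p$, where $1<p,q<\infty$, there is an exact threshold. If $q<p$, keeping the $N$ largest coordinates leaves an error of at most $N^{1/p-1/q}\|x\|_q$, so case (b) applies. If $q\ge p$, then $f$ is finite everywhere, and Theorem 5.1 shows that $\partial f$ is not a limit of finitely solvable operators. Applied to this last function, the final assertion of Theorem 5.3 shows that Theorem 4.1 fails if termination is required only on a dense open set of right-hand sides of full measure for a prescribed probability.
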